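# Near-Linear Time Approximation Schemes for Minimum Latency Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *minimum latency problem*, a traveler leaves a given root and visits $n$ clients so as to minimize the weighted sum of their arrival times. We give approximation schemes that run in near-linear time on a real RAM. On edge-weighted trees, a $(1+\epsilon)$-approximation can be found deterministically in time $O(n\log n)+2^{O(\epsilon^{-2}\log(1/\epsilon))}n$. In $\mathbb R^d$, for fixed $d\ge2$, it can be found by a randomized algorithm in time $O(n\log^3n)+2^{O(\epsilon^{-d}\log^2(1/\epsilon))}n$, and deterministically in time $O(n\log^3 n)+2^{2^{O(1/\epsilon)}}n$. The best published bounds we know of are $n^{\mathrm{poly}(1/\epsilon)}$ for trees, due to Sitters, and $f_d(\epsilon)n^{O_d(1)}$ for $\mathbb R^d$, due to Skachkov and Dorn.

## 1 Introduction

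The *minimum latency problem*, or *traveling repairman problem*, asks for a tour from a given root that minimizes the total waiting time of the clients. It is solvable in polynomial time on a line [1] and strongly NP-hard on weighted trees [14]. In the Euclidean plane it has no fully polynomial approximation scheme unless P = NP [16].

For general metrics, Blum et al. [4] gave the first constant-factor approximation, and Chaudhuri et al. [5] reached the ratio 3.59. Arora and Karakostas [3] gave the first approximation schemes, for trees and fixed-dimensional Euclidean spaces, with quasipolynomial running time. Sitters [15] reduced the time to $n^{\mathrm{poly}(1/\epsilon)}$ on trees and in the plane. Recently Skachkov and Dorn [16] obtained a deterministic scheme for weighted clients in $\mathbb R^d$ with running time $f_d(\epsilon)n^{O_d(1)}$. Their algorithm tries every shift of a $(d+1)$-dimensional dissection, and there can be $\Omega(n^{d+1})$ shifts. For the Euclidean TSP, near-linear time schemes have long been known [2, 13, 11].

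This paper gives near-linear time schemes for minimum latency.

**Theorem 1** *For $0<\epsilon\le1/2$, the minimum latency problem with arbitrary positive client weights can be approximated within a factor $1+\epsilon$ in the following times, in the real RAM model of Section 1.1.*

*(a) On an edge-weighted tree with $n$ nodes: deterministically in time $O(n\log n)+2^{O(\epsilon^{-2}\log(1/\epsilon))}\,n$.*

*(b) For $n$ points in $\mathbb R^d$, with $d\ge2$ fixed: with probability at least $1/2$, in time $O(n\log^3n)+2^{O(\epsilon^{-d}\log^2(1/\epsilon))}\,n$.*

*(c) For the instances in (b): deterministically in time $O(n\log^3n)+2^{2^{O(1/\epsilon)}}\,n$.*

We start from three known ideas. A tour can be cut into segments over which the waiting weight falls geometrically, and then only the lengths of the segments matter [3]. Occasional returns to the root leave subproblems with a constant number $K$ of segments [15]. A constant-factor tour can be used to assign clients to subproblems [15, 16].

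Two obstacles remain, and each would put a factor $(\log n)^{\Omega(K)}$ into the running time. First, a dynamic program must record how much weight each segment serves. Skachkov and Dorn round these weights in each cell, with a precision that depends on the depth of the dissection. We round along a balanced clustering, as in merge-and-reduce algorithms, and use high precision only in the few large clusters.

Second, Arora's method [2] needs at least $\log n$ portals per cell. Rao and Smith [13] avoid this for the TSP by deriving portals from a light spanner. For us a spanner of the subproblem may be $2^{\Theta(1/\epsilon)}$ times longer than we can afford to charge to a segment. We select portals by a heavy-path rule, in the spirit of Sleator and Tarjan [17], so that their number depends only on the *logarithm* of this ratio. We also show that in each cell all but $O(\epsilon^{-1}\log(1/\epsilon))$ segments can be made to enter only $O(1)$ times.

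We do not claim that the dependence on $\epsilon$ is optimal. For the Euclidean TSP the optimal exponent under Gap-ETH is $\epsilon^{1-d}$ [11].

### 1.1 Definitions

**Minimum latency.** We are given a root $o$ and a set $V$ of clients in a metric space, with weights $w(v)>0$ of total $W$. A *tour* is an ordering of $V$, traveled from $o$. Its *latency* is the sum over $v$ of $w(v)$ times the arrival time at $v$, and OPT is the minimum latency. A walk through all clients can be shortcut to a tour without delaying any first visit. We discard clients at distance zero from $o$. In a tree instance, the root and the clients are nodes of the tree.

**Model.** Arithmetic, comparisons, floors, logarithms and exponentials take unit time. Hidden constants may depend on $d$. We assume that $1/\epsilon$ is a sufficiently large power of two and prove ratios of the form $1+O(\epsilon)$. Throughout,
$$q=1+\epsilon,\qquad K=\epsilon^{-2},\qquad\text{so that}\quad 1/\epsilon\le q^K\le e^{1/\epsilon}.$$

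**Trimming.** If a walk in an undirected graph uses an edge three or more times, deleting two copies preserves connectivity and degree parities. By Euler's theorem, every walk can therefore be *trimmed* to one with the same ends and the same vertices that uses each edge at most twice, and no more often than before.

**Spanners.** A $(1+\epsilon)$-*spanner* of a point set is a graph on it, with straight edges, that preserves all distances within a factor $1+\epsilon$. For $m$ points in $\mathbb R^d$, one can deterministically compute in time $\epsilon^{-O(1)}m\log m$ a $(1+\epsilon)$-spanner with $\epsilon^{-O(1)}m$ edges whose length is at most $\epsilon^{-O(1)}$ times that of a minimum spanning tree [9], [12, Chapter 15].

## 2 The main idea: A crude tour splits the problem into blocks

Put $N_i=Wq^{-i}$ for every integer $i$. The $i$-th *prefix* of a tour is its shortest prefix that leaves weight at most $N_i$ unvisited. It is empty for $i\le0$. The following is a form of the observation of Arora and Karakostas [3].

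**Lemma 2** *If a tour has latency $F$ and its $i$-th prefix has length $t_i$, then*
$$\sum_{i\ge1}N_{i-1}(t_i-t_{i-1})=\epsilon\sum_{i\ge1}N_it_i\le(1+\epsilon)F .$$
*This holds for every $\epsilon>0$.*

**Proof:** The equality is summation by parts. The latency is the integral over time of the unvisited weight, and during $[t_{i-1},t_i)$ this weight exceeds $N_i=N_{i-1}/q$. □

The algorithm first computes a *guide*, which is a tour of latency $O(\mathrm{OPT})$. Section 5 does this in time $O(n\log n)$ on trees and $O(n\log^3n)$ in $\mathbb R^d$. Let $P_i$ be the set of clients in the $i$-th prefix of the guide, and let $g_i$ be the length of that prefix. By Lemma 2,
$$\sum_iN_ig_i=O(\epsilon K\cdot\mathrm{OPT}).\tag{1}$$

For each integer $a>-K$, *block* $a$ has the client set $V_a=P_{a+2K}\setminus P_a$. Thus
$$w(V_a)\le N_a,\qquad \sum_a|V_a|\le2Kn.\tag{2}$$

A *plan* for block $a$ is a closed walk from $o$, divided into $K$ consecutive, possibly empty, *segments*. If their lengths are $\ell_1,\dots,\ell_K$, the *cost* of the plan is
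$$\sum_{h=1}^KN_{a+h-1}\,\ell_h .$$
Its $h$-th *deficit* $u_h$ is the weight of the clients of $V_a$ not visited by the first $h$ segments. The plan is *$\alpha$-feasible* if $u_h\le\alpha N_{a+h}$ for all $h$. Let $c_a$ be the least cost of a 1-feasible plan.

The cost is a nonnegative combination of the partial sums $\ell_1+\dots+\ell_h$. Hence any plan can be made *direct*, meaning that between its ends it stops only at clients of $V_a$, and at each at most once. To do so, keep only first visits, and let segment $h<K$ end at the last retained stop of the first $h$ segments. The deficits are unchanged and the cost does not rise.

### 2.1 Reduction from Minimum Latency to Block Planning

Each block is allowed an additive error proportional to $\gamma_a=N_{a+2K}\,g_{a+2K}$.

**Lemma 3** *Suppose that for every nonempty block we have a direct $(1+2\epsilon)$-feasible plan of expected cost at most $(1+O(\epsilon))c_a+O(\gamma_a)$. Then in time $O(Kn)$ we can find a tour of expected latency at most $(1+O(\epsilon))\mathrm{OPT}$.*

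**Proof:** Give empty blocks the empty plan. For each $a_0\in\{1-K,\dots,0\}$, form a walk as follows. For $a=a_0,a_0+K,\dots$, follow the guide through $P_a$, return to $o$, and execute the plan of block $a$. Stop once $P_a=V$.

After segment $h$ of block $a$, the unvisited weight is at most
$$u_h+N_{a+2K}\le(1+3\epsilon)N_{a+h}.$$
In particular, it is at most $(1+3\epsilon)N_a$ when the turn of block $a$ begins. The latency of the walk is therefore at most $1+3\epsilon$ times the sum, over its blocks, of $2N_ag_a$ and the cost of the plan.

To bound $c_a$, let $t_i$ be the prefix lengths of an optimal tour. Follow that tour through its $(a+K)$-th prefix and return to $o$, ending segment $h<K$ with the $(a+h)$-th prefix. This plan is 1-feasible, so
$$c_a\le N_at_a+\sum_{i=a+1}^{a+K}N_{i-1}(t_i-t_{i-1})+qN_{a+K}t_{a+K}.$$
Lemma 2 now gives $\sum_ac_a\le(1+O(\epsilon))K\cdot\mathrm{OPT}$. Together with (1), this shows that the average of the $K$ walks has expected latency at most $(1+O(\epsilon))\mathrm{OPT}$.

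We shortcut each walk and return the best. Each shortcut tour is obtained by one scan of the guide and of the plans of its nonempty blocks. □

One scan of the guide also finds the range of blocks containing each client. It remains to plan each block in time nearly linear in its size.

## 3 The Tree Case

We set up the dynamic program in a form that also covers Euclidean instances. Fix a nonempty block $a$ and let $m=|V_a|$.

A *portal tree of width $b$* is a tree of maximum degree three in which every node $x$ has a *bag* of at most $b$ points of the metric space. The root $o$ and each client have a *home* node whose bag contains them, and distinct clients have distinct homes.

The portal tree defines a graph $G$. Its vertices are the pairs $(x,p)$ with $p$ in the bag of $x$. If $x$ and $y$ are equal or adjacent, then $(x,p)$ and $(y,p')$ are joined by an edge of length $\mathrm{dist}(p,p')$. A *route* is a plan given as a walk in $G$, where the root and the clients are identified with their copies at their homes. It is *$k$-light* if it crosses each edge of the portal tree at most $k$ times.

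**Theorem 4 (Structure theorem for trees)** *In a tree instance, block $a$ has a portal tree of width $1$ with $O(m)$ nodes that admits a $2K$-light, 1-feasible route of cost at most $c_a$. These portal trees can be built for all blocks in total time $O(Kn)$.*

**Proof:** Take the subtree spanned by $V_a\cup\{o\}$ and suppress its other nodes of degree two. Replace each node of degree more than three by a path of copies. The bag of a node is the point it represents. Trace an optimal direct plan in this tree and trim each segment. Every edge is then crossed at most $2K$ times.

For the running time, distribute the clients to their blocks in depth-first order. Each subtree is then built in linear time by the usual stack scan, with constant-time lowest common ancestor queries [10]. □

The next theorem finds a nearly feasible route in linear time.

**Theorem 5** *Let $k\ge K$. Suppose that a portal tree of width $b$ with $O(m)$ nodes admits a $k$-light, 1-feasible route $R$. Then a $(1+2\epsilon)$-feasible route of no greater cost can be found deterministically in time $(bk)^{O(k)}m$.*

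**Proof:** *Clusters.* We cluster the tree in the manner of Frederickson [7]. A *cluster* is a connected set of nodes with at most three outgoing edges. Start with singletons. In each round, consider the tree formed by the current clusters, and call an edge *eligible* if one of its ends has degree at most two. Merge along a maximal matching of eligible edges. Each merged set is again a cluster.

Among $c\ge2$ clusters, more than half have degree at most two, so at least $c/4$ edges are eligible. An eligible edge touches at most three other edges. Hence at least $c/16$ merges occur, and round $j$ involves $O((15/16)^jm)$ clusters.

*Fragments.* A *stop* is a vertex of $G$ together with a label $h\in\{1,\dots,K\}$. From a stop one may follow an edge of $G$, paying $N_{a+h-1}$ times its length, or raise the label by one for free. Routes correspond to walks from $o$ with label 1 to $o$ with label $K$.

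A *fragment* of a cluster $X$ is a list of at most $4k$ such walks inside $X$. Each must begin and end at the home of $o$ or at a node incident to an outgoing edge. The *signature* of the fragment lists the first and last stops of its walks. There are $(bK)^{O(k)}$ signatures.

Let $w(X)$ be the weight of the clients with homes in $X$. The $h$-th deficit of a fragment is the weight of those among them that it does not visit with a label at most $h$. The maximal subwalks of $R$ inside $X$ form a fragment $R_X$.

*Tables.* The table of $X$ is indexed by a signature and a vector $\hat u\in[0,w(X)]^K$. An entry holds the cheapest fragment found for that index, and its deficits are always at most $\hat u$.

For a singleton and each signature, store the cheapest fragment with $\hat u=(w(X),\dots,w(X))$. If the node is the home of a client, also store for each $h$ the cheapest fragment visiting that client with label $h$. Its vector equals $w(X)$ in the coordinates before $h$ and zero in the others. These are shortest path computations on at most $bK$ stops.

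Suppose that $X$ is formed from $Y$ and $Z$ in round $j$. For every pair of entries of $Y$ and $Z$, try all $k^{O(k)}$ ways to arrange their walks into a fragment of $X$, joining walks by steps across the tree edge between $Y$ and $Z$. The validity and added cost of an arrangement depend only on the two signatures. Add the two vectors and round each coordinate up to the set
$$\{w(X)(1+\eta_j)^{-i}:0\le i\le I_j\},\qquad \eta_j=\frac{\epsilon}{4j^2},$$
where $I_j$ is the least integer with $(1+\eta_j)^{-I_j}\le\eta_jq^{-K}$. A value $z\le w(X)$ is rounded to at most $(1+\eta_j)z+\eta_jq^{-K}w(X)$. Unmerged clusters keep their tables.

*Correctness.* Deficits and weights add under merging. By induction on $j$, after round $j$ the table of each cluster $X$ has an entry with the signature of $R_X$, with cost at most that of $R_X$, and with
$$\hat u_h\le\prod_{i\le j}(1+\eta_i)\cdot\Big(u_h(R_X)+q^{-K}w(X)\sum_{i\le j}\eta_i\Big)\quad\text{for all }h.$$
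We have $\sum_i\eta_i\le\epsilon/2$, and $q^{-K}w(V_a)\le N_{a+h}$ by (2). For the whole tree this gives
$$\hat u_h\le e^{\epsilon/2}(1+\epsilon/2)N_{a+h}\le(1+2\epsilon)N_{a+h}.$$
We output the cheapest entry that is a route and meets these bounds.

*Time.* Fragments are stored by pointers. Since $I_j=(j/\epsilon)^{O(1)}$, a merge in round $j$ takes time $(bk)^{O(k)}j^{O(K)}$. Finally, $\sum_j(15/16)^jj^{O(K)}=K^{O(K)}$. □

Apply Theorem 5 to every nonempty block with $b=1$ and $k=2K$. By (2), the total time is $K^{O(K)}n$. With Lemma 3 and the time for the guide, this proves Theorem 1(a).

## 4 The Euclidean Case

Again fix a nonempty block $a$. Write $m=|V_a|$ and $g=g_{a+2K}$.

**Rounding.** The guide gives a path of length at most $g$ from $o$ through $V_a$. Move each client to the nearest point of a grid through $o$ with spacing $ge^{-2/\epsilon}/m$, and merge coinciding clients, adding their weights. A direct plan has at most $m+1$ steps, and $N_a\le e^{2/\epsilon}N_{a+2K}$. So transferring a direct plan between the two instances, in either direction, adds $O(\gamma_a)$ to its cost and increases no deficit.

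We may therefore work with the rounded block, and $c_a$ now refers to it. After scaling, its points lie in $\{0,\dots,L-1\}^d$, where $L=2^{O(1/\epsilon)}m$ is a power of two.

Compute a $(1+\epsilon)$-spanner $S$ of these points, including $o$. Its length $\|S\|$ is at most $\epsilon^{-O(1)}g$. We can thus fix $\theta=2^{O(1/\epsilon)}$, with $\theta\ge1/\epsilon$, such that
$$KN_a\|S\|/\theta\le\gamma_a.\tag{3}$$

**Tiles and anchors.** By a *hyperplane* we mean one of the form $x_i=z+\frac12$ with $z$ an integer. A *crossing* is a pair consisting of an edge $e$ of $S$ and a hyperplane that it meets. It is located at their intersection. An edge of length $|e|$ has at most $\sqrt d\,|e|$ crossings. For $0\le j\le\log_2 L$, a crossing is *present at level $j$* if $|e|\le2^j$.

For each power of two $\sigma$, the standard grid divides each hyperplane into half-open *tiles* of side $\sigma$. Let $r\ge1/\epsilon$ be a power of two, to be chosen below. The *fine tiles of level $j$* are those of side $2^j/r$. The *load* of such a tile is the number of crossings in it that are present at level $j$. A tile is *loaded* if its load is positive.

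Every loaded fine tile gets a point in it called its *anchor*. If it has no loaded subtile of level $j-1$, the anchor is its center. Otherwise it inherits the anchor of a subtile of largest load, with ties broken by a fixed rule. We call that subtile *major* and the other loaded subtiles *minor*.

**Lemma 6** *A crossing lies in at most $1+\log_2\theta$ minor tiles of load at most $\theta$. Over all hyperplanes and levels, at most $\sqrt d\,\|S\|/\theta$ minor tiles have load greater than $\theta$.*

**Proof:** Loads never decrease from a tile to its parent, and they at least double from a minor tile to its parent. This proves the first claim.

From each minor tile of load greater than $\theta$, descend through major subtiles for as long as the load stays above $\theta$. Distinct starting tiles give distinct final tiles. A final tile has no descendant of load above $\theta$, so no two final tiles share a crossing. Each contains more than $\theta$ of the at most $\sqrt d\,\|S\|$ crossings. □

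**The portal tree.** Following Arora [2], we use a shifted dissection. Given $s\in\{0,\dots,L-1\}^d$, the hyperplane $x_i=z+\frac12$ is a *$j$-wall* if $z\equiv s_i\pmod{2^j}$. For uniformly random $s$, this has probability $2^{-j}$. Tiles, loads and anchors do not depend on $s$.

The $j$-walls cut space into *cells* of level $j$ and side $2^j$. The nonempty cells form a tree under inclusion, once we add a top node without portals above those of level $\log_2L$. A cell $Q$ of level $j$ has two kinds of *portals*:

- the points of its boundary on the grid of spacing $\epsilon2^j$ aligned with $Q$, called *grid portals*;
- the anchors of level $j$ that lie on one of the $2d$ walls bounding $Q$, within distance $2^{j+1}$ of $Q$.

There are $O(r^{d-1})$ of them. The bag of a node consists of its own portals and those of its children. A cell of level 0 also has its one input point in its bag, and is the home of that point. A *pass* at $Q$ is a zero-length step between $(Q,p)$ and $(\mathrm{parent}(Q),p)$, where $p$ is a portal of $Q$. The routes that we construct change nodes only by passes.

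The algorithm uses a compressed version of this tree. It keeps only the leaves and the branching nodes, and forms bags by the same rule. A route of the above kind carries over as follows. Retain its visits to homes and its passes at kept cells other than the highest kept node, and shortcut the rest. Consecutive retained points lie in a common bag, so no segment gets longer.

Finally, replace each branching node by a path of copies, one for each of its at most $2^d+1$ neighbors. Each stay of the route at that node needs to cross each new edge at most once. We obtain a portal tree with $O(m)$ nodes and width $O(r^{d-1})$, in which a route with at most $k$ passes at each cell becomes $O(k)$-light.

**Theorem 7 (Structure theorem for Euclidean instances)** *Let $d\ge2$ be fixed. In each of the following settings, the portal tree of the rounded block admits a $k$-light, 1-feasible route of cost at most $(1+O(\epsilon))c_a+O(\gamma_a)$.*

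*(i) For suitable $r=O(\epsilon^{-2})$ and $k=O(\epsilon^{-d}\log(1/\epsilon))$, with a uniformly random shift. The route exists for every shift, and the cost bound holds in expectation.*

*(ii) For suitable $r,k=2^{O(1/\epsilon)}$, with a shift computed deterministically from $S$.*

**Proof:** Before choosing the shift, fix an optimal direct plan and replace each step by a shortest path in $S$. The cost grows by a factor of at most $1+\epsilon$.

We first prove (i). Let $r$ be the least power of two that is at least $(1+\log_2\theta)/\epsilon$. Steps 1 to 3 treat a single segment, whose length in $S$ we denote by $\ell$.

*Step 1: routing the edges.* Call the crossings of the edges of this segment its *own* crossings. There are at most $\sqrt d\,\ell$ of them. Order them by nondecreasing edge length, breaking ties arbitrarily.

If an own crossing $x$ is present at level $j$, its *leader* $y_j(x)$ is the first own crossing in its tile of side $\epsilon2^j$. The leader is also present at level $j$. If $x$ is present at level $j-1$, then $y_j(x)=y_j(y_{j-1}(x))$. Leaders do not depend on the shift.

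Consider an edge $e=uv$ of the segment. Let $Q_j$ be the cell of level $j$ containing $u$, and let $j^*$ be the highest level at which this cell does not contain $v$. Choose a $j^*$-wall $H$ separating $u$ from $v$, and let $x$ be the crossing of $e$ with $H$. For $0\le j\le j^*$, define a point $z_j$:

- if $2^j<|e|$, it is the grid portal nearest to the point where $e$ leaves $Q_j$;
- if $2^j\ge|e|$, it is the anchor of the fine tile of level $j$ containing $y_j(x)$.

In the second case, $H$ is a $j$-wall at distance less than $2^j$ from $u$, so it bounds $Q_j$. Also $|z_j-x|\le\sqrt d\,\epsilon2^j\le 2^j$. Hence $z_j$ is a portal of $Q_j$ in both cases.

Define $z'_j$ in the same way from $v$, using the same wall $H$. Replace $e$ by the path
$$u,z_0,\dots,z_{j^*},z'_{j^*},\dots,z'_0,v,$$
with a pass at each portal. Do this for all edges of the segment and trim the resulting walk.

At any cell, the segment uses $O(\epsilon^{1-d})$ grid portals and at most one anchor per nearby tile of side $\epsilon 2^j$. After trimming it therefore makes $O(\epsilon^{1-d})$ passes there.

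*Step 2: the length.* Call the step from $z_{j-1}$ to $z_j$ a *climb* if $2^{j-1}\ge|e|$, and do the same on the side of $v$.

The other steps of the path have total length at most $(1+O(\epsilon))|e|$. Indeed, the exit points on the side of $u$, the point $x$, and the exit points on the side of $v$ occur in order along $e$. The ends of these steps are displaced from the corresponding points by $O(\epsilon2^j)$, at levels with $2^j<2|e|$, and the displacements sum to $O(\epsilon|e|)$. The one exception is the middle step when $2^{j^*}\ge|e|$, but then $z_{j^*}=z'_{j^*}$ and that step has length zero.

After trimming, each *distinct* climb is used at most twice. A climb into level $j$ is determined by $j$, the leader $y=y_{j-1}(x)$, and the cell in which it occurs. Given $(y,j)$, there are $O(1)$ possible cells. The climb can occur only if the hyperplane of $y$ is a $j$-wall, which has probability $2^{-j}$. There are three cases.

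1. If $y_j(y)\ne y$, the climb has length $O(\epsilon2^j)$. This happens for at most one $j$ for each $y$, so the expected total is $O(\epsilon\ell)$. (Charging a crossing at the single scale where it merges with another follows [2, 11].)
2. If $y_j(y)=y$ and the fine tile of level $j-1$ containing $y$ is major, the climb has length zero.
3. If $y_j(y)=y$ and that tile is minor, the climb has length $O(2^j/r)$, so the pair $(y,j)$ contributes $O(1/r)$ in expectation. A fine tile contains at most one leader of its level. By Lemma 6, there are $O(\ell(1+\log_2\theta)+\|S\|/\theta)$ such pairs.

By the choice of $r$, the expected length of the new segment is at most $(1+O(\epsilon))\ell+O(\|S\|/\theta)$. Summing over the segments with their coefficients and using (3), we get expected cost at most $(1+O(\epsilon))c_a+O(\gamma_a)$.

*Step 3: busy cells.* Call a cell *busy* for the segment if the segment uses more than $C=2d\cdot6^{d-1}$ of its portals for passes at that cell. We claim that
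$$\mathbb E\sum_{Q\text{ busy}}\mathrm{side}(Q)=O(\ell\log(1/\epsilon)).\tag{4}$$

A cell where the first rule for $z_j$ is applied contains an end of an edge of the segment that is longer than its side. The sides of all such cells sum to at most $4\ell$.

Consider any other busy cell, of level $j$. The leaders used there lie in at most $C$ tiles of side $2^j$, so two of them share a tile. The later of the two, say $y$, is first in its tile of side $\epsilon2^j$ but not in its tile of side $2^j$. For a fixed $y$, this holds for at most $\log_2(1/\epsilon)$ values of $j$, and these do not depend on the shift. Each such pair $(y,j)$ accounts for $O(1)$ cells of side $2^j$, and only when $y$ lies on a $j$-wall. This proves (4).

*Step 4: simplifying later segments.* Choose an integer $D=O(\epsilon^{-1}\log(1/\epsilon))$ with $q^{-D}\le\epsilon^{d+2}$. For each cell $Q$ that is busy for some segment, let $h(Q)$ be the first such segment. In every segment $h>h(Q)+D$, redirect all passes at $Q$ through one fixed portal of $Q$, using detours inside the bags of $Q$ and its parent. This creates no passes at other cells. Then trim each segment again.

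The detours at $Q$ add $O(\epsilon^{1-d})\,\mathrm{side}(Q)$ to each affected segment. The coefficients of those segments sum to at most $N_{a+h(Q)-1}\,q^{-D}/\epsilon$. So the added cost is
$$O(\epsilon^2)\,N_{a+h(Q)-1}\,\mathrm{side}(Q).$$
Charge this to segment $h(Q)$. By (4), the expected total is $O(\epsilon^2\log(1/\epsilon))c_a=O(\epsilon)c_a$.

At each cell, at most $D+1$ segments now make $O(\epsilon^{1-d})$ passes, and all others make at most $2C$. The total is
$$O(K+D\epsilon^{1-d})=O(\epsilon^{-d}\log(1/\epsilon)).$$
Every segment has kept its ends and its clients, so the route is 1-feasible. This proves (i).

*Proof of (ii).* Let $r$ be the least power of two that is at least $\theta$. Route the edges as in Step 1, but with $y_j(x)=x$. Each trimmed segment passes at most twice through each portal, so $k=O(Kr^{d-1})=2^{O(1/\epsilon)}$. Steps other than climbs are bounded as before.

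A nonzero climb into level $j$ now has length $O(2^j/r)$. Up to $O(1)$ choices of cell, it is determined by a minor tile of level $j-1$ on a $j$-wall. Fix an axis, and let $F_j$ be the number of these tiles on walls perpendicular to it. By (3), it suffices to choose this coordinate of the shift so that $\sum_j2^jF_j=O(\|S\|)$.

Let $A_j$ count the loaded fine tiles of level $j$ on $j$-walls perpendicular to the axis. We choose the bits of the coordinate from the lowest to the highest. Each bit selects which of two classes of $(j-1)$-walls become the $j$-walls. Select a class carrying at most half of the $A_{j-1}$ tiles.

Let $E_j$ be the number of edges of $S$ with $2^{j-1}<|e|\le2^j$. Each of them meets at most one of the $j$-walls. A loaded tile of level $j$ either has exactly one major subtile or contains a crossing of one of these edges. Thus $A_0\le E_0$ and
$$A_j\le A_{j-1}/2-F_j+E_j .$$
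Multiplying by $2^j$ and summing gives $\sum_j2^jF_j\le\sum_j2^jE_j\le2\|S\|$. □

**The algorithm.** We compute loads and anchors level by level, and only on the walls of the current level. At level $j$, an edge with $|e|\le2^j$ meets at most $d$ of the $j$-walls. So one sort of at most $d$ crossings per edge gives the loads and anchors, and in case (ii) the next bits of the shift. There are $O(\log m+1/\epsilon)$ levels. The cells are found by sorting in the same way, and the portals of each kept cell by $O(r^{d-1})$ binary searches.

By (2), all spanners and portal trees are built in time $r^{O(1)}n\log^2n$. Since $xy^2\le x^3+y^3$ for $x,y\ge0$, this is $O(n\log^3n)+r^{O(1)}n$.

Now apply Theorem 5 to every nonempty block. The total time is $2^{O(\epsilon^{-d}\log^2(1/\epsilon))}n$ in case (i) and $2^{2^{O(1/\epsilon)}}n$ in case (ii). Lemma 3 then gives Theorem 1(c). For Theorem 1(b), we also apply Markov's inequality to the nonnegative excess of the latency over OPT.

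## 5 The metric case

It remains to compute the guide. As in Blum et al. [4], we concatenate prize-collecting tours. The argument is valid in any graph metric, and trees and Euclidean spaces enter only by providing sparse graphs for subsets of the clients.

In the prize-collecting TSP, one seeks a closed walk through $o$ that minimizes its length plus the penalties of the nodes it misses. Cole et al. [6] implement the Goemans–Williamson algorithm [8] deterministically in time $O((\nu+\mu)\log^2\nu)$ on graphs with $\nu$ nodes and $\mu$ edges, with ratio at most 3. On a tree, a bottom-up pass solves the problem exactly in linear time.

**Theorem 8** *For arbitrary positive weights, a tour of latency $O(\mathrm{OPT})$ can be found deterministically in time $O(n\log n)$ on trees, and in time $O(n\log^3n)$ in $\mathbb R^d$ for fixed $d$.*

**Proof:** *Weights in $[1,n^6]$.* We first treat a set of at most $n$ clients with weights in this range. We work in the compressed subtree spanned by these clients and $o$, or in a 2-spanner of them with linearly many edges. This changes OPT by a factor of at most 2. Let $\Delta\le\mathrm{OPT}$ be the largest distance of a client from $o$.

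Put $M_j=W2^{-j}$, and let $J$ be the first index with $9M_J<1$. Let $\tau_j$ be $\Delta/W$ plus the time at which an optimal tour first leaves weight at most $M_j$ unvisited. Lemma 2, with parameter 1, gives $\sum_{j\ge1} M_j\tau_j\le3\,\mathrm{OPT}$.

Run the prize-collecting algorithm with penalties $\lambda w(v)$, for each of the $O(\log n)$ powers of two $\lambda$ in $[\Delta/W^2,\,108n\Delta]$. For $1\le j\le J$ we have $\Delta/W\le\tau_j\le3n\Delta$ and $1/18\le M_j\le W$. Hence one of these values satisfies $\tau_j\le\lambda M_j<2\tau_j$.

For that value, the computed walk has objective at most $3(2\tau_j+\lambda M_j)$. It therefore has length at most $12\tau_j$ and misses weight at most $9M_j$.

For $j=1,\dots,J$, follow the shortest computed walk that misses weight at most $9M_j$. The last of these misses nothing. During the $j$-th walk the waiting weight is at most $18M_j$, so the latency is at most $216\sum_jM_j\tau_j=O(\mathrm{OPT})$. The time per client is $O(\log n)$ on trees and $O(\log^3n)$ in $\mathbb R^d$.

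*Arbitrary weights.* Let $\delta(v)=\mathrm{dist}(o,v)$ and $\rho(v)=\delta(v)/w(v)$. Scan the clients in increasing order of $\rho$. Start a new group whenever $\rho$ exceeds $n^4$ times the first value in the current group. The optima of the groups sum to at most OPT.

Within a group, let $z$ be a heaviest client. A client $v$ of the group with $w(v)\le w(z)/n^6$ has $\delta(v)\le\delta(z)/n^2$. Visit all such clients first, by round trips from $o$. This adds at most $2\delta(z)w(z)$ to the latency of the group, which is at most twice its optimum. After scaling the weights, the first part of the proof handles the rest of the group.

Concatenate the tours of the even-numbered groups in order, returning to $o$ between them. The closed tour of a group has length at most twice the sum of its values $\delta(u)$. If $u$ is in an earlier even group than $v$, then $\rho(u)/\rho(v)\le n^{-4}$, and so
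$$\big(\delta(u)w(v)\big)^2=\delta(u)w(u)\cdot\delta(v)w(v)\cdot\frac{\rho(u)}{\rho(v)}\le\frac{\mathrm{OPT}^2}{n^4}.$$
Summing over all pairs shows that the concatenation adds at most $2\,\mathrm{OPT}$. Treat the odd-numbered groups in the same way.

Finally, merge the two tours in rounds. In each round, let $t$ be twice the smallest arrival time, in its own tour, of a client not yet visited. Follow each of the two tours through its clients with arrival time at most $t$, returning to $o$ after each. A round has length at most $4t$, and $t$ at least doubles between rounds. So every arrival time grows by a factor of at most 16. The order of first visits is found in linear time. □

This supplies the guide used in Section 2 and completes the proof of Theorem 1.
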